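\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\G{{\mathcal G}}
\def\one{{\mathbf 1}}

\title[Random Weights as Counterexamples]{Random Weights as Counterexamples to the Mizohata--Takeuchi Inequality on Adapted Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $w$ be the weight obtained by keeping each unit ball of $B_R\subseteq\R^d$ independently with probability $R^{\lambda-1}$, where $1-d<\lambda<1$. For $\lambda\geq0$ and a fixed hypersurface, Mulherkar showed that $w$ typically satisfies the Mizohata--Takeuchi inequality up to a factor $R^\epsilon$. We allow the hypersurface to depend on the weight, ranging over smooth graphs of $C^k$ norm at most $1$, where $k\geq2$ and no convexity is assumed. With high probability, the inequality then holds with bounded loss if and only if $\lambda\notin[-\frac{d-1}{k},0]$. The loss has order exactly $\log R$ in the interior of this interval, and lies between $\log\log R$ and $\log R$ at $\lambda=0$. We also show that no weight made of $R^{d-1}$ unit balls in $B_R$ has bounded extension constant for all these graphs, while for each $\epsilon>0$ some weight made of $R^{d-1-\epsilon}$ unit balls does.
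\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq2$. The extension operator of a smooth compact hypersurface $\Sigma\subseteq\R^d$, possibly with boundary, is $Eg(x)=\int_\Sigma e^{2\pi i\omega\cdot x}g(\omega)\,d\sigma(\omega)$. To a weight $w\geq0$ we attach its \textit{extension constant} and its \textit{tube occupancy},
\[
A(\Sigma,w)=\sup_{\|g\|_{L^2(\Sigma)}\leq1}\int|Eg|^2w,
\qquad
\tau(w)=\sup_T\int_Tw,
\]
where $T$ runs over the $1$-tubes, that is, the closed $1$-neighborhoods of lines. The \textit{Mizohata--Takeuchi inequality} is
\begin{equation}\label{mt}
A(\Sigma,w)\lesssim\tau(w).
\end{equation}
For flat $\Sigma$ it follows from Plancherel's theorem, and it was long conjectured in general. For weights on $B_R$ and convex $\Sigma$ of nonvanishing curvature, Carbery, Iliopoulou and Wang \cite{CIW} proved it with a loss of $R^{\frac{d-1}{d+1}+\epsilon}$. Cairo \cite{Cai} showed that a loss of $\log R$ is necessary for every non-flat $\Sigma$. Cairo and Zhang \cite{CZ} obtained a power loss for a $C^k$-dense family of hypersurfaces (see also \cite{Fen}), and the following is now known.

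\begin{theorem}[\cite{CFKOZZ}]
Let $0<\beta\leq1$, and let $\Sigma$ be a $C^{2,\beta}$ hypersurface whose second fundamental form does not vanish identically. For large $R$ there is a nonzero weight on $B_R$ with $A(\Sigma,w)\gtrsim_\Sigma R^{\alpha}\tau(w)$, where $\alpha=\alpha(\beta)>0$.
\end{theorem}

The weights in these counterexamples have a great deal of additive structure: they come from projections of high-dimensional cubes and lattices. At the other extreme, Mulherkar studied weights made of independently selected unit balls. Like the weights of Carbery \cite{Car}, these have nearly the largest mass that their tube occupancy permits.

\begin{theorem}[\cite{Mul}]\label{mul}
Fix $\Sigma$ and $0\leq\lambda<1$, and select the unit balls of $B_R$ independently with probability $\sim R^{\lambda-1}$. With probability at least $1/2$, the resulting weight satisfies
\[
A(\Sigma,w)\lesssim_\epsilon R^{\lambda+\epsilon},\qquad
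\tau(w)\lesssim_\epsilon R^{\lambda+\epsilon},\qquad
\|w\|_1\sim R^{d-1+\lambda}.
\]
\end{theorem}

The principal case in \cite{Mul} is $\lambda=0$.

\subsection{One Weight for All Hypersurfaces and Main Result}

The weight in Theorem \ref{mul} is built without reference to $\Sigma$, and the right side of \eqref{mt} does not involve $\Sigma$ either. The strongest improvement of the theorem that one could hope for is therefore that a typical weight satisfies \eqref{mt}, with no loss, for all hypersurfaces at once. We show that this is false.

Let $Q=[0,1]^{d-1}$ and let $k\geq2$ be an integer. Let $\G_k$ be the family of maps
\[
\Gamma(u)=U(u,\phi(u)),\qquad u\in Q,
\]
where $U$ is an orthogonal transformation, $\phi\in C^\infty(Q)$, and $\|\phi\|_{C^k}=\max_{|\alpha|\leq k}\|\partial^\alpha\phi\|_\infty\leq1$. The \textit{uniform extension constant} of $w$ is
\[
A_k(w)=\sup_{\Gamma\in\G_k}A(\Gamma(Q),w).
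\]

\begin{theorem}[Informal statement for $\lambda=0$]\label{informal}
Fix $k\geq2$ and let $w$ be the weight of Theorem \ref{mul} with $\lambda=0$. With high probability there is a smooth graph $\Sigma$ of $C^k$ norm at most $1$, depending on $w$ and not required to be convex, such that
\[
A(\Sigma,w)\gtrsim\log R\gtrsim(\log\log R)\,\tau(w).
\]
\end{theorem}

Thus a counterexample to \eqref{mt} needs no additive structure in the weight. The hypersurface can supply all of the structure.

\subsection{The Random Weight and Precise Statements}

For a finite set $S\subseteq\R^d$ write $w_S=\sum_{x\in S}\one_{B(x,1)}$. Fix $\Lambda\subseteq B_R$ such that the unit balls centered in $\Lambda$ cover $B_R$, with overlap bounded in terms of $d$. Given $\lambda\in(1-d,1)$, put each point of $\Lambda$ into $S$ independently with probability $\delta=R^{\lambda-1}$. We call $w=w_S$ the \textit{random weight with parameter $\lambda$}. This is the model of \cite{Mul}, with negative $\lambda$ allowed.

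\begin{theorem}[Main Theorem]\label{main}
Fix $d,k\geq2$ and $\lambda\in(1-d,1)$, and let $\lambda_k=-\frac{d-1}{k}$. With probability tending to $1$ as $R\to\infty$, the random weight has $\|w\|_1\sim R^{d-1+\lambda}$ and satisfies the following.
\begin{enumerate}
\item If $\lambda<\lambda_k$, then $\tau(w)\sim1$ and $A_k(w)\sim1$.
\item If $\lambda=\lambda_k$, then $\tau(w)\sim1$ and $\sqrt{\log R}\lesssim A_k(w)\lesssim\log R$.
\item If $\lambda_k<\lambda<0$, then $\tau(w)\sim1$ and $A_k(w)\sim\log R$.
\item If $\lambda=0$, then $\tau(w)\sim\dfrac{\log R}{\log\log R}$ and $\log R\lesssim A_k(w)\lesssim\dfrac{(\log R)^2}{\log\log R}$.
\item If $\lambda>0$, then $\tau(w)\sim R^\lambda$ and $A_k(w)\sim R^\lambda$.
\end{enumerate}
In particular, the loss $A_k(w)/\tau(w)$ is $O(\log R)$ in every case, and it is unbounded exactly when $\lambda_k\leq\lambda\leq0$.
\end{theorem}

The hypersurface does not have to change with $R$.

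\begin{theorem}\label{single}
Let $R_1\geq2$ and $R_{n+1}\geq R_n^2$, and let $w_n$ be random weights at the scales $R_n$ with $\lambda=0$, defined on a common probability space. Almost surely there are one $C^\infty$ graph $\Sigma$ over $Q$ and one $g$ with $\|g\|_{L^2(\Sigma)}\leq1$ such that, for all large $n$,
\[
\int|Eg|^2w_n\gtrsim\frac{\log\log R_n}{\log\log\log R_n}\,\tau(w_n).
\]
\end{theorem}

\begin{remark}
The hypersurfaces we construct are not convex. Our lower bounds say nothing about convex or uniformly curved families. We also do not determine the exact order of $A_k(w)$ at the endpoints $\lambda=\lambda_k$ and $\lambda=0$. The dependence of $\Sigma$ on $w$ cannot be avoided; see Remark \ref{fixed}.
\end{remark}

\subsection{Other Weights of Large Mass}

One may ask whether a cleverer choice of $R^{d-1}$ balls does better. For flat hypersurfaces this is the question of whether $\tau(w)$ can stay bounded, which in the plane is the $N$-set occupancy problem \cite{Car}, \cite[Question 1.2]{DZ}. We do not settle that problem, but once the hypersurface may bend, the answer is no.

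\begin{theorem}\label{all}
Fix $d,k\geq2$ and $c_0,\beta>0$, and let $R$ be large. Let $S\subseteq B_R$ be any finite set with $|S|\geq c_0R^{d-1}$.
\begin{enumerate}
\item We have $A_k(w_S)\gtrsim\log\log\log R$.
\item If $S$ is $R^\beta$-separated, then $A_k(w_S)\gtrsim\log R$.
\end{enumerate}
\end{theorem}

The exponent $d-1$ is optimal.

\begin{theorem}\label{multi}
For every $\epsilon>0$ and all large $R$ there is a $2$-separated set $S\subseteq B_R$ with $|S|\geq R^{d-1-\epsilon}$ and $A_2(w_S)\lesssim_\epsilon1$.
\end{theorem}

So the critical mass exponent for a bounded uniform constant is $d-1$, whereas for independent selection it is only $(d-1)(1-\frac1k)$.

\subsection{Lacunary Chains and the Ideas of the Proofs}

A flat hypersurface can make $|Eg|\gtrsim\|g\|_2$ along a tube. We show that a $C^k$ graph can do the same on any sequence of points $(y_j,t_j)\in\R^{d-1}\times\R$ with lacunary heights $t_j$ that lies well inside the cusp $|y|\leq|t|^{1/k}$. The graph is a smoothed staircase. Its steps of generation $j$ have height at most $1/|t_j|$, and they correct the phase at the $j$th point while hardly affecting the earlier points. This correction procedure is the classical one for interpolation on Hadamard sequences. Fitting a $C^k$ hypersurface to a given configuration is also central in \cite{CZ}, where the configuration is a projected lattice in frequency space.

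The cusp has volume $\sim R^{1+(d-1)/k}$ in $B_R$, which explains the threshold $\lambda_k$. Above the threshold, the random set meets the cusp at $\sim\log R$ scales. For a general set we find the cusp by applying the pigeonhole principle to the energy inequality used in \cite[Section 5]{DZ}. Theorem \ref{multi} combines the two-scale product of \cite[Section 3]{DZ} with a version of the usual wave packet induction on scales.

The upper bounds show how close these examples are to optimal. A uniform bound with some logarithmic loss is suggested by the restricted isometry theorems for Fourier matrices \cite{RV,HR}. To get the right power of $\log R$ we use multiplicative weights. This method was applied to covering numbers by T.~Zhang \cite{Zha}, and in hierarchical form to bounded orthonormal systems by Burstein, Iosevich and Krause \cite{BIK}. We claim no novelty for it, but we prove the version that we need.

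\subsection{Organization}
\begin{itemize}
\item Section \ref{secsurface} builds the hypersurface adapted to a lacunary sequence.
\item Section \ref{secprob} proves Theorems \ref{main} and \ref{single}. Theorem \ref{informal} is part of Theorem \ref{main}(4).
\item Sections \ref{secall} and \ref{secmulti} prove Theorems \ref{all} and \ref{multi}.
\item The appendix collects the probabilistic and Fourier analytic lemmas.
\end{itemize}

\noindent\textbf{Notation:}
\begin{itemize}
\item Implicit constants may depend on the fixed parameters $d,k,\lambda,c_0,\beta,\epsilon$, but never on $R$, $S$ or $\Gamma$. We always take $R$ large, and ``with high probability'' means with probability tending to $1$.
\item $e(s)=e^{2\pi is}$, and $\widehat a(\omega)=\sum_{x\in S}a(x)e(-x\cdot\omega)$ for $a\in\ell^2(S)$.
\item $K(S)$ is the largest number of points of $S$ in a $1$-tube, so that $K(S)\sim\tau(w_S)$.
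\item For a cube $q\subseteq Q$ and a continuous map $\Gamma:q\to\R^d$ we put
\[
D(\Gamma,q,S)=\sup_{\|a\|_{2}\leq1}\int_q|\widehat a(\Gamma(u))|^2du
=\sup_{\|h\|_{L^2(q)}\leq1}\sum_{x\in S}\Big|\int_qh(u)e(x\cdot\Gamma(u))\,du\Big|^2.
\]
The two expressions agree by duality. By Lemma \ref{discrete},
\begin{equation}\label{AD}
A_k(w_S)\sim\sup_{\Gamma\in\G_k}D(\Gamma,Q,S)\gtrsim K(S).
\end{equation}
All three quantities are invariant under rigid motions of $S$.
\end{itemize}

\section{Construction of the Hypersurface}\label{secsurface}

\begin{proposition}\label{stair}
Let $(y_j,t_j)_{j\geq1}$ be a finite or infinite sequence in $\R^{d-1}\times\R$ with $|t_1|\geq1$ and $|t_{j+1}|\geq17|t_j|$. Put $Y_j=\max_{i\leq j}(1+|y_i|)$. There are a compact set $F\subseteq Q$ with $|F|\geq1/2$ and smooth functions $\phi_j$, supported in the interior of $Q$, such that $0\leq\phi_j\leq1/|t_j|$,
\begin{equation}\label{deriv}
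\|\phi_j\|_{C^l}\leq C_{d,l}\frac{(j^2Y_j)^l}{|t_j|}\qquad\text{for all }l\geq0,
\end{equation}
and $\phi=\sum_j\phi_j$ satisfies
\begin{equation}\label{phase}
\operatorname{Re}e\big(y_j\cdot u+t_j\phi(u)\big)\geq2^{-1/2}\qquad\text{for all }u\in F\text{ and all }j.
\end{equation}
\end{proposition}

\begin{proof}
Let $W_j$ be the least power of two with $W_j\geq8dY_j$, and let $\mathcal Q_j$ be the partition of $Q$ into cubes of side $1/W_j$. Since $W_j$ is nondecreasing, $\mathcal Q_j$ refines $\mathcal Q_i$ for $i\leq j$. For $q\in\mathcal Q_j$, let $c_q$ be its center and let $q_i$ be the cube of $\mathcal Q_i$ containing it. By induction on $j$, choose numbers $b_{j,q}\in[0,1/|t_j|)$, $q\in\mathcal Q_j$, such that
\begin{equation}\label{integer}
y_j\cdot c_q+t_j\sum_{i\leq j}b_{i,q_i}\in\Z.
\end{equation}

Let $\eta_j=1/(4dj^2)$. For $q\in\mathcal Q_j$, let $q^{(j)}$ be the concentric closed cube of side $(1-\eta_j)/W_j$. Take a smooth $\chi_{j,q}$ with values in $[0,1]$, supported in the interior of $q$ and equal to $1$ on $q^{(j)}$, with $\|\chi_{j,q}\|_{C^l}\leq C_{d,l}(W_j/\eta_j)^l$. Define
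\[
\phi_j=\sum_{q\in\mathcal Q_j}b_{j,q}\chi_{j,q},\qquad
F=\bigcap_j\bigcup_{q\in\mathcal Q_j}q^{(j)}.
\]
The summands of $\phi_j$ have disjoint supports, which gives $0\leq\phi_j\leq1/|t_j|$ and \eqref{deriv}. Also $|Q\setminus F|\leq(d-1)\sum_j\eta_j\leq1/2$.

Now let $u\in F$, and let $q\in\mathcal Q_j$ contain $u$. Then $\phi_i(u)=b_{i,q_i}$ for all $i\leq j$. By \eqref{integer}, the distance from $y_j\cdot u+t_j\phi(u)$ to $\Z$ is at most
\[
|y_j|\,|u-c_q|+|t_j|\sum_{i>j}\frac1{|t_i|}\leq\frac1{16}+\frac1{16}=\frac18.
\]
This proves \eqref{phase}.
\end{proof}

We say that $m$ points form a \textit{$k$-chain of length $m$} if, after a rigid motion, they can be listed as $(y_j,t_j)$, $1\leq j\leq m$, with
\begin{equation}\label{chain}
|t_{j+1}|\geq17|t_j|,\qquad1+|y_j|\leq m^{-3}|t_j|^{1/k}.
\end{equation}

\begin{corollary}\label{chaincor}
If $S$ contains a $k$-chain of length $m$, then $A_k(w_S)\gtrsim m$.
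\end{corollary}

\begin{proof}
By \eqref{AD} we may assume that $m$ is large and that \eqref{chain} holds in the standard coordinates. Then $|t_1|\geq1$ and $Y_j\leq m^{-3}|t_j|^{1/k}$. The function $\phi$ of Proposition \ref{stair} is smooth, and
\[
\|\phi\|_{C^k}\lesssim\sum_{j\leq m}(m^2\cdot m^{-3})^k\leq\frac1m.
\]
Hence $\Gamma(u)=(u,\phi(u))$ belongs to $\G_k$. Testing with $h=\one_F$ and using \eqref{phase}, we get $D(\Gamma,Q,S)\geq m|F|^2/2\geq m/8$.
\end{proof}

\section{Estimates for the Random Weight}\label{secprob}

In this section $S$ is the random set with parameter $\lambda$, and $w=w_S$.

\subsection{Chains in the Random Set}

\begin{lemma}\label{boxes}
There is $c=c(d)\in(0,1)$ such that the following holds when $R$ is large in terms of $d$. Let $2\leq k\leq\log\log R$, let $1\leq m\leq\frac1{40}\log R$, and put $\gamma=\lambda+\frac{d-1}k$. There are disjoint boxes
\[
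P_1,\dots,P_m\subseteq[-R^{1/2},R^{1/2}]^{d-1}\times[R^{0.9},R/17]
\]
with two properties.
\begin{enumerate}
\item Any points $(y_j,t_j)\in P_j$, $1\leq j\leq m$, satisfy \eqref{chain}.
\item A translate of $P_j$ contained in $B_R$ misses $S$ with probability at most $\exp(-cR^\gamma e^{-5dm})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
h_j=34^{j-m-1}R,\qquad a_j=\frac{h_j^{1/k}}{2dm^3},\qquad P_j=[-a_j,a_j]^{d-1}\times[h_j,2h_j].
\]
The restrictions on $m$ and $k$ give $h_1\geq R^{0.9}$ and $2\leq a_j\leq R^{1/2}$. Property (1) holds because $h_{j+1}=17\cdot2h_j$ and $1+\sqrt d\,a_j\leq2da_j$.

Since the unit balls centered in $\Lambda$ cover $B_R$, a box in $B_R$ with all sides at least $4$ contains a number of points of $\Lambda$ that is at least a dimensional constant times its volume. Using $1+\frac{d-1}k\leq d$ and $m^334^m\leq e^{5m}$, we find
\[
\delta|P_j|\gtrsim_dR^{\lambda-1}m^{-3d}(34^{-m}R)^{1+\frac{d-1}k}\geq R^\gamma e^{-5dm}.
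\]
Property (2) follows from $(1-\delta)^n\leq e^{-\delta n}$.
\end{proof}

\begin{proposition}\label{lower}
With high probability, $A_k(w)\gtrsim\log R$ if $\lambda_k<\lambda\leq0$, and $A_k(w)\gtrsim\sqrt{\log R}$ if $\lambda=\lambda_k$.
\end{proposition}

\begin{proof}
In the first case $0<\gamma\leq d/2$. Apply Lemma \ref{boxes} with $m=\lfloor\frac{\gamma}{20d}\log R\rfloor$. Then
\begin{equation}\label{miss}
\PP(S\text{ misses some }P_j)\leq m\exp(-cR^{3\gamma/4}),
\end{equation}
which tends to $0$. Off this event $S$ contains a $k$-chain of length $m$, and Corollary \ref{chaincor} applies.

In the second case $\gamma=0$, and we take $m=\lfloor(\frac1{30d}\log R)^{1/2}\rfloor$. The ball $B_R$ contains $\gtrsim R^{1/2}$ disjoint horizontal translates of $P_1\cup\dots\cup P_m$. For each translate, the probability that $S$ meets all $m$ boxes is at least
\[
\Big(\frac c2e^{-5dm}\Big)^m\geq R^{-1/4}.
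\]
These events are independent, so with high probability one of them occurs. We again apply Corollary \ref{chaincor}.
\end{proof}

\subsection{Upper Bounds Uniform in the Hypersurface}

\begin{proposition}\label{upper}
For any $\theta=\theta(R)>0$, with high probability
\[
A_k(w)\lesssim1+\frac{(\log R)^2+e^\theta R^\lambda}{\theta}.
\]
\end{proposition}

\begin{proof}
Let $\Omega$ be an $R^{-d-1}$-net of $B_{\sqrt d}$ of size $R^{O(1)}$. Let $V$ consist of the functions $\pm\cos(2\pi\omega\cdot x)$ and $\pm\sin(2\pi\omega\cdot x)$ on $\Lambda$, for $\omega\in\Omega$. We work on the event of Lemma \ref{selector} for this $V$, with $N=R^{O(1)}$. This event does not depend on $\Gamma$.

Take $\Gamma\in\G_k$ and $\|h\|_{L^2(Q)}\leq1$, and put $G(x)=\int_Qh(u)e(x\cdot\Gamma(u))\,du$. Note that $\Gamma(Q)\subseteq B_{\sqrt d}$. Replacing $\Gamma(u)$ by a nearest point of $\Omega$ gives a function
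\[
\tilde G(x)=\sum_{\omega\in\Omega}b_\omega e(x\cdot\omega),\qquad\sum_\omega|b_\omega|\leq\|h\|_{L^1(Q)}\leq1,
\]
with $|G-\tilde G|\leq2\pi R^{-d}$ on $B_R$. Thus $\|G-\tilde G\|_{\ell^2(\Lambda)}\lesssim1$, and $\sum_\Lambda|\tilde G|^2\lesssim R$ by Lemma \ref{discrete}(3). The real and imaginary parts of $\tilde G/2$ lie in the convex hull of $V$. Applying Lemma \ref{selector} to both gives the stated bound for $\sum_{x\in S}|G(x)|^2$, and we conclude by \eqref{AD}.
\end{proof}

\begin{proposition}\label{sparse}
If $\lambda<\lambda_k$, then $A_k(w)\lesssim1$ with high probability.
\end{proposition}

\begin{proof}
First fix $\Gamma\in\G_k$ and a cube $q\subseteq Q$. The functions $v_x(u)=e(-x\cdot\Gamma(u))$, $x\in\Lambda$, have squared norm $|q|$ in $L^2(q)$, and $D(\Gamma,q,S)$ is the norm of the operator $\sum_{x\in S}\langle\,\cdot\,,v_x\rangle v_x$. The mean of this operator has norm $\delta D(\Gamma,q,\Lambda)\lesssim R^\lambda$ by Lemma \ref{discrete}(3). Theorem \ref{tropp}, applied on the span of the $v_x$, gives for every $B>0$
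\begin{equation}\label{chernoff}
\PP\big(D(\Gamma,q,S)\geq B|q|\big)\leq|\Lambda|\Big(\frac{CR^\lambda}{B|q|}\Big)^B.
\end{equation}

Now partition $Q$ into cubes $q$ of side $1/\lceil R^{1/k}\rceil$, so that $|q|\sim R^{\lambda_k}$. For each $q$, sort the maps of $\G_k$ into $R^{O(1)}$ classes by rounding their derivatives of order less than $k$ at the center of $q$ to multiples of $1/R$. By Taylor's theorem, two maps in the same class differ by $O(1/R)$ on $q$. Fix a representative of each class.

Since $\lambda<\lambda_k$, for a large constant $B$ the bound \eqref{chernoff} can be summed over all cubes and all representatives, with total $o(1)$. Lemma \ref{perturb} passes from a representative to its whole class. Hence, with high probability, $D(\Gamma,q,S)\lesssim|q|$ for all $q$ and all $\Gamma\in\G_k$. Then $D(\Gamma,Q,S)\leq\sum_qD(\Gamma,q,S)\lesssim1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

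Since $\EE|S|\sim R^{d-1+\lambda}\to\infty$, Chebyshev's inequality gives the estimate for $\|w\|_1$. Lemma \ref{tubes} gives the estimates for $\tau(w)$.

The lower bounds for $A_k(w)$ follow from \eqref{AD} in cases (1) and (5), and from Proposition \ref{lower} in the other cases. The upper bound in (1) is Proposition \ref{sparse}. For the remaining upper bounds, use Proposition \ref{upper} with $\theta=|\lambda|\log R$ in (2) and (3), with $\theta=\log\log R$ in (4), and with $\theta=1$ in (5). \qed

\begin{remark}\label{fixed}
For $q=Q$, the standard estimate \eqref{chernoff} has the same form as the tail bound \eqref{tubetail} for $K(S)$. So any $\Gamma$ chosen independently of $w$ satisfies $A(\Gamma(Q),w)\lesssim\tau(w)$ with high probability. The loss in Theorem \ref{main} comes entirely from the order of the quantifiers.
\end{remark}

\subsection{Proof of Theorem \ref{single}}

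Here the implicit constants depend only on $d$. For large $n$, apply Lemma \ref{boxes} at scale $R_n$ with
\[
k_n=\lfloor\log\log\log R_n\rfloor,\qquad\gamma_n=\frac{d-1}{k_n},\qquad m_n=\Big\lfloor\frac{\gamma_n}{20d}\log R_n\Big\rfloor.
\]
The bound \eqref{miss} is then at most $1/R_n$ for large $n$. By Lemma \ref{tubes} and the Borel--Cantelli lemma, almost surely there is $n_0$ such that for all $n\geq n_0$ each of the $m_n$ boxes contains a center of $w_n$, and $\tau(w_n)\lesssim\log R_n/\log\log R_n$.

Choose one center from each box. Those chosen at stage $n$ have heights in $[R_n^{0.9},R_n/17]$, and $R_{n+1}^{0.9}\geq R_n$. So all the chosen points together form a sequence $x_j=(y_j,t_j)$ with $t_{j+1}\geq17t_j$. Since $k_n\to\infty$, \eqref{chain} gives $Y_j=t_j^{o(1)}$. Also $t_j\geq17^{j-1}$, so the bounds \eqref{deriv} are summable in $j$ for every $l$. Hence the function $\phi$ of Proposition \ref{stair} is $C^\infty$.

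Let $\Sigma$ be the graph of $\phi$, and put $g(u,\phi(u))=\one_F(u)(1+|\nabla\phi(u)|^2)^{-1/2}$. Then $\|g\|_{L^1(\Sigma)}\leq1$ and $\|g\|_{L^2(\Sigma)}\leq1$, and \eqref{phase} gives $|Eg(x_j)|\geq1/3$ for every $j$. As $0\leq\phi\leq2$, we have $|\nabla Eg|\lesssim1$, so $\int_{B(x_j,1)}|Eg|^2\gtrsim1$. For large $n$ this yields
\[
\int|Eg|^2w_n\gtrsim m_n\gtrsim\frac{\log R_n}{k_n}\gtrsim\frac{\log\log R_n}{k_n}\,\tau(w_n),
\]
as claimed. \qed

\section{Proof of Theorem \ref{all}}\label{secall}

A \textit{column of width $W$} is a set that has the form $q\times\R$ in some orthonormal coordinates, where $q\subseteq\R^{d-1}$ is a cube of side $W$. We call the last coordinate the \textit{height}.

\begin{lemma}\label{column}
Let $W$ be large in terms of $d$. Suppose that a column of width $W$ contains $M$ points of $S$ whose heights are $W^{2k}$-separated. Then $A_k(w_S)\gtrsim\log\min(M,W)$.
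\end{lemma}

\begin{proof}
Put $m=\lfloor\log_{34}\min(M,W)\rfloor$. By \eqref{AD} we may assume $m\geq1$. Let $Z_0$ be the set of heights. Given $Z_i$, split its convex hull into $34$ equal intervals, and let $Z_{i+1}$ be the part of $Z_i$ in an interval that contains the most points. For $i\leq m-1$ we have $|Z_i|\geq34$, and the diameters $L_i$ of these sets satisfy $L_{i+1}\leq L_i/34$.

Translate so that one of our points with height in $Z_{m-1}$ is the origin. For $1\leq j\leq m$, let $(y_j,t_j)$ be a point whose height has the largest absolute value in $Z_{m-j}$. Then $L_{m-j}/2\leq|t_j|\leq L_{m-j}$, so $|t_{j+1}|\geq17|t_j|$. Moreover $|t_j|\geq W^{2k}$ and $m\leq\log W$, so
\[
1+|y_j|\leq1+\sqrt d\,W\leq m^{-3}W^2\leq m^{-3}|t_j|^{1/k}.
\]
These points form a $k$-chain, and Corollary \ref{chaincor} applies.
\end{proof}

\subsection{Separated Sets}

For part (2), define $W$ by $W^{2k}=R^\beta/2$, and cover $B_R$ by $\lesssim(R/W)^{d-1}$ parallel columns of width $W$. One of them contains $\gtrsim W^{d-1}$ points of $S$. Their heights differ by at least $R^\beta-\sqrt d\,W\geq W^{2k}$. Lemma \ref{column} gives $A_k(w_S)\gtrsim\log R$. \qed

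\subsection{General Sets}

For part (1) we need a scale at which the points of a column do not gather at a few heights. Let $K=K(S)$. By \eqref{AD} we may assume $K\leq(\log\log R)^{1/2}$.

Let $\nu$ be a uniformly random unit vector and $\pi_\nu$ the orthogonal projection onto $\nu^\perp$. For $z\in\R^d$ and $W>0$,
\begin{equation}\label{proj}
\PP(|\pi_\nu z|\leq W)\sim\Big(\frac W{W+|z|}\Big)^{d-1}.
\end{equation}
For every $x$ and $\nu$, at most $K$ points $x'\in S$ satisfy $|\pi_\nu(x-x')|\leq1$. Averaging over $\nu$ gives
\begin{equation}\label{energy}
\sum_{x,x'\in S}(1+|x-x'|)^{1-d}\lesssim K|S|.
\end{equation}

Put $W_0=\log R$ and $W_{i+1}=W_i^{2k}$. The largest $I$ with $W_I\leq R$ satisfies $I\sim\log\log R$. For $0\leq i<I$ let
\[
\mathcal E_i=\sum_{\substack{x,x'\in S\\|x-x'|\leq2W_{i+1}}}(W_i+|x-x'|)^{1-d}.
\]
A pair at distance $r$ contributes $\lesssim(1+r)^{1-d}$ to $\sum_i\mathcal E_i$. Indeed, at most two indices satisfy $W_i<r\leq2W_{i+1}$, and the terms with $W_i\geq r$ are dominated by a geometric series. By \eqref{energy}, some $i$ has $\mathcal E_i\lesssim K|S|/I$. Write $W=W_i$.

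By \eqref{proj}, we can fix $\nu$ so that the number of ordered pairs in $S$ with
\[
|x-x'|\leq2W^{2k},\qquad|\pi_\nu(x-x')|\leq\sqrt d\,W
\]
is $\lesssim W^{d-1}K|S|/I$. Tile $\R^d$ by columns of width $W$ in the direction $\nu$, and cut each column into boxes of height $W^{2k}$. Any two points in the same box form such a pair. By Cauchy--Schwarz, the number of boxes meeting $S$ is
\[
\gtrsim\frac{|S|^2}{W^{d-1}K|S|/I}\gtrsim\Big(\frac RW\Big)^{d-1}\frac IK.
\]
Only $O((R/W)^{d-1})$ columns meet $B_R$, so one column contains $\gtrsim I/K$ of these boxes. List them by height and take a point of $S$ from every second one. This gives $\gtrsim(\log\log R)^{1/2}$ points with $W^{2k}$-separated heights. Since $W\geq\log R$, Lemma \ref{column} gives $A_k(w_S)\gtrsim\log\log\log R$. \qed

\subsection{Consequence for Carbery's Model}

In the model of \cite{Car}, also treated in \cite[Section 4.2]{Mul}, one samples $\lceil R^{d-1}\rceil$ centers uniformly from $\Lambda$. With or without replacement, the expected number of pairs of samples within distance $R^{1/(2d)}$ is $O(R^{d-3/2})$. With high probability, deleting these pairs leaves at least $R^{d-1}/2$ points. Theorem \ref{all}(2) then shows that these weights also have $A_k\gtrsim\log R$.

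\section{Proof of Theorem \ref{multi}}\label{secmulti}

To avoid long chains, we arrange the balls in clusters.

\begin{proposition}\label{twoscale}
Let $r\geq1$, let $S\subseteq B_r$ be finite, and let $Y\subseteq\Z^d\cap B_r$. For every $\Gamma\in\G_2$,
\[
D(\Gamma,Q,S+10rY)\lesssim K(Y)\,D(\Gamma,Q,S).
\]
\end{proposition}

\begin{proof}
Partition $Q$ into cubes $q$ of side $\rho=1/\lceil r\rceil$. We first show that
\begin{equation}\label{cap}
D(\Gamma,q,10rY)\lesssim K(Y)|q|.
\end{equation}
Let $c$ be the center of $q$ and $M$ the derivative of $\Gamma$ at $c$. On $q$, the map $\Gamma$ is within $O(r^{-2})$ of $\Gamma(c)+M(u-c)$. By Lemma \ref{perturb} we may replace $\Gamma$ by this affine map. After the substitution $u=c+\rho v$, \eqref{cap} becomes
\[
\int_{[-1/2,1/2]^{d-1}}\Big|\sum_{y\in Y}b_ye(-\zeta_y\cdot v)\Big|^2dv\lesssim K(Y)\sum_y|b_y|^2,\qquad\zeta_y=10r\rho M^Ty.
\]
Since $|Mv|\geq|v|$ for all $v$, the quantity $|M^Tz|$ is at least the distance from $z$ to the line $\ker M^T$. Also $10r\rho\geq5$. So the points $y$ with $\zeta_y$ in a given unit ball lie in one $1$-tube, and there are at most $K(Y)$ of them. Majorizing the indicator of the cube by a nonnegative Schwartz function and applying Schur's test proves \eqref{cap}.

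The sets $S+10ry$, $y\in Y$, are disjoint. For $a\in\ell^2(S+10rY)$ and a multi-index $\alpha$, define $a_{y,\alpha}\in\ell^2(S)$ by $a_{y,\alpha}(x)=(x/r)^\alpha a(x+10ry)$. Then $\sum_y\|a_{y,\alpha}\|_2^2\leq\|a\|_2^2$. For $u,v\in q$, expanding $e(-x\cdot(\Gamma(u)-\Gamma(v)))$ in a power series gives
\[
\widehat a(\Gamma(u))=\sum_\alpha\frac{(-2\pi i)^{|\alpha|}}{\alpha!}\big(r\Gamma(u)-r\Gamma(v)\big)^\alpha\sum_{y\in Y}\widehat{a_{y,\alpha}}(\Gamma(v))\,e(-10ry\cdot\Gamma(u)).
\]
Here $r|\Gamma(u)-\Gamma(v)|\leq d$, and the numbers $c_\alpha=(2\pi d)^{|\alpha|}/\alpha!$ are summable. By Cauchy--Schwarz and \eqref{cap}, for every $v\in q$,
\[
\int_q|\widehat a(\Gamma(u))|^2du\lesssim K(Y)|q|\sum_\alpha c_\alpha\sum_y|\widehat{a_{y,\alpha}}(\Gamma(v))|^2.
\]
Average over $v\in q$ and sum over $q$. The result is
\[
\int_Q|\widehat a\circ\Gamma|^2\lesssim K(Y)\sum_\alpha c_\alpha\sum_y\int_Q|\widehat{a_{y,\alpha}}\circ\Gamma|^2\lesssim K(Y)\,D(\Gamma,Q,S)\,\|a\|_2^2.\qedhere
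\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Assume $\epsilon<1$, and choose $J$ with $(d-1)2^{-J}\leq\epsilon/3$. Define $r_0,\dots,r_J$ by $r_J=R$ and $r_{i+1}=11r_i^2$. For $i<J$, select the points of $\Z^d\cap B_{r_i}$ independently with probability $r_i^{-1-\epsilon/3}$. The upper bound in Lemma \ref{tubes} uses only bounded overlap, so it applies here. We obtain sets $Y_i\subseteq\Z^d\cap B_{r_i}$ with
\[
|Y_i|\gtrsim r_i^{d-1-\epsilon/3},\qquad K(Y_i)\lesssim_\epsilon1.
\]
Let $S_0=\{0\}$ and $S_{i+1}=S_i+10r_iY_i$. By induction $S_i\subseteq B_{r_i}$, each $S_i$ is $2$-separated, and $|S_{i+1}|=|S_i||Y_i|$. Applying Proposition \ref{twoscale} $J$ times and using \eqref{AD} gives $A_2(w_{S_J})\lesssim_\epsilon1$. Finally $r_0\leq R^{2^{-J}}$, so
\[
\prod_{i<J}r_i=\frac R{11^Jr_0}\gtrsim_\epsilon R^{1-2^{-J}}.
\]
Hence $|S_J|\gtrsim_\epsilon R^{d-1-2\epsilon/3}$, which suffices for large $R$.
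\end{proof}

\section{Appendix}

\subsection{Tools from Probability}

\begin{theorem}[Matrix Chernoff bound, {\cite[Theorem 1.1]{Tro}}]\label{tropp}
Let $M_i$ be finitely many independent random positive semidefinite operators on a Hilbert space of dimension $n$. If $\|M_i\|\leq L$ and $\|\sum_i\EE M_i\|\leq\mu$, then $\PP(\|\sum_iM_i\|\geq t)\leq n(e\mu/t)^{t/L}$ for all $t>0$.
\end{theorem}

The next lemma is standard; compare \cite{Car,DZ,Mul}.

\begin{lemma}\label{tubes}
Let $S$ be the random set with parameter $\lambda$. With high probability, $K(S)$ is comparable to $1$ if $\lambda<0$, to $\log R/\log\log R$ if $\lambda=0$, and to $R^\lambda$ if $\lambda>0$. The upper bounds fail with probability at most $1/R$.
\end{lemma}

\begin{proof}
There are $R^{O(1)}$ tubes of radius $2$ such that the part of any $1$-tube inside $B_R$ lies in one of them. Each contains $O(R)$ points of $\Lambda$. Since $\binom nj\leq(en/j)^j$,
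\begin{equation}\label{tubetail}
\PP(K(S)\geq j)\leq R^{O(1)}(CR^\lambda/j)^j.
\end{equation}
Taking $j$ to be a large multiple of the stated quantity gives the upper bounds.

For $\lambda<0$ the lower bound only says that $S$ is nonempty. For $\lambda>0$ it follows from $K(S)\gtrsim|S|/R^{d-1}$. For $\lambda=0$, place $\gtrsim R^{d-1}$ disjoint boxes of dimensions $4\times\dots\times4\times R$ in $B_R$, and let $j=\lfloor\log R/(4\log\log R)\rfloor$. Each box contains $\sim R$ points of $\Lambda$, so it contains exactly $j$ points of $S$ with probability at least $c(c/j)^j\geq R^{-1/2}$. By independence, with high probability this happens for some box. That box is covered by $O(1)$ many $1$-tubes.
\end{proof}

\begin{lemma}\label{selector}
Let $N\geq2$ and $\theta>0$. Let $\Lambda$ have at most $N$ points, and let $V$ be a set of at most $N$ functions $\Lambda\to[-1,1]$. Form $S$ by selecting the points of $\Lambda$ independently with probability $\delta$. With probability at least $1-1/N$, every $f$ in the convex hull of $V$ satisfies
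\[
\sum_{x\in S}f(x)^2\leq C+\frac C\theta\Big((\log N)^2+e^\theta\delta\sum_{x\in\Lambda}f(x)^2\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For a probability vector $p$ on $V$ write $f_p=\sum_vp_vv$.

\textit{A family of sets.} Consider words in the alphabet $(\Lambda\times\{\pm1\})\cup\{*\}$, which has at most $3N$ letters. A word determines a probability vector $p$ as follows. Start from the uniform vector. On reading a letter $(x,s)$ that is preceded by exactly $i-1$ stars, multiply each $p_v$ by $\exp(2^{-i}sv(x))$ and normalize. To a word that ends with its $j$th star, attach the set
\[
H=\{x\in\Lambda:|f_p(x)|>2\cdot2^{-j}\}.
\]
For a fixed $H$ we have $\EE\exp(\theta|S\cap H|)\leq\exp(e^\theta\delta|H|)$. So for a word of length $\ell$, the inequality
\begin{equation}\label{words}
\theta|S\cap H|\leq e^\theta\delta|H|+2\ell\log(3N)
\end{equation}
fails with probability at most $(3N)^{-2\ell}$. Since $\sum_{\ell\geq1}(3N)^{-\ell}\leq1/N$, we may assume that \eqref{words} holds for all such words.

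\textit{Encoding a function.} Given $f=f_{p^*}$, we write a word in stages $j=1,\dots,J$, where $J=\lceil\log_2N\rceil$. Let $p$ always denote the vector determined by the letters written so far. In stage $j$, as long as some $(x,s)$ satisfies $s(f(x)-f_p(x))>2^{-j}$, append such a letter. When there is none, append a star and end the stage.

The relative entropy $\sum_vp_v^*\log(p_v^*/p_v)$ is nonnegative and is initially at most $\log N$. Put $\eta=2^{-j}$. By Hoeffding's lemma, appending $(x,s)$ in stage $j$ lowers the relative entropy by
\[
\eta sf(x)-\log\sum_vp_ve^{\eta sv(x)}\geq\eta s\big(f(x)-f_p(x)\big)-\frac{\eta^2}2\geq\frac{\eta^2}2.
\]
So every stage ends, and the numbers $n_j$ of letters $(x,s)$ written in stage $j$ satisfy $\sum_j4^{-j}n_j\leq2\log N$. After stage $j$ the word has length $\ell_j=j+n_1+\dots+n_j$. Therefore
\begin{equation}\label{budget}
\sum_j4^{-j}\ell_j\lesssim\log N.
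\end{equation}

\textit{Summing over the stages.} After stage $j$ we have $\|f-f_p\|_\infty\leq2^{-j}$, so the attached set $H_j$ satisfies $\{|f|>3\cdot2^{-j}\}\subseteq H_j\subseteq\{|f|>2^{-j}\}$. It follows that, pointwise,
\[
f^2\leq9\cdot4^{-J}+36\sum_j4^{-j}\one_{H_j},\qquad\sum_j4^{-j}\one_{H_j}\leq\frac43f^2.
\]
Summing the first inequality over $S$ and using \eqref{words} gives
\[
\sum_{x\in S}f(x)^2\leq9+\frac{36}\theta\sum_j4^{-j}\big(e^\theta\delta|H_j|+2\ell_j\log(3N)\big).
\]
The second inequality and \eqref{budget} finish the proof.
\end{proof}

\subsection{Tools from Fourier Analysis}

\begin{lemma}\label{discrete}
Let $\Gamma\in\G_k$ and let $S$ be finite. With constants depending only on $d$:
\begin{enumerate}
\item $A(\Gamma(Q),w_S)\sim D(\Gamma,Q,S)$;
\item $A_k(w_S)\gtrsim K(S)$;
\item $D(\Gamma,Q,\Lambda)\lesssim R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Jacobian of $\Gamma$ lies in $[1,\sqrt d]$, so $D(\Gamma,Q,S)\sim\sup_{\|g\|_2\leq1}\sum_{x\in S}|Eg(x)|^2$. Translating $Eg$ amounts to modulating $g$, which preserves $\|g\|_2$. Hence the identity
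\[
\int|Eg|^2w_S=\int_{B_1}\sum_{x\in S}|Eg(x+z)|^2dz
\]
gives $A\lesssim D$. For the converse, take a Schwartz function $\psi$ with $\widehat\psi=1$ on $B_{\sqrt d}$, so that $Eg=Eg*\psi$. Cover $\R^d$ by boundedly overlapping balls $B(z_i,1)$, and let $c_i=\sup_{z\in B(z_i,1)}|\psi(-z)|$. Then $\sum_ic_i\lesssim1$, and by Cauchy--Schwarz
\[
|Eg(x)|^2\lesssim\sum_ic_i\int_{B(x,1)}|Eg(z+z_i)|^2dz.
\]
Summing over $x\in S$ proves (1).

For (2), after a rigid motion $K(S)$ points of $S$ lie in $\{(y,t):|y|\leq1\}$. Take $\Gamma(u)=(u,0)$ and $h=\one_{[0,1/(8d)]^{d-1}}$. At each of these points $|y\cdot u|\leq1/8$ on the support of $h$, so $D(\Gamma,Q,S)\gtrsim K(S)$.

For (3), rotate so that $\Gamma(u)=(u,\phi(u))$. Plancherel's theorem on each horizontal hyperplane gives $\int_{B_{R+1}}|Eg|^2\lesssim R\|g\|_2^2$. Since $w_\Lambda\lesssim\one_{B_{R+1}}$, the claim follows from (1).
\end{proof}

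\begin{lemma}\label{perturb}
If $S\subseteq B_r$ and $|\Gamma-\Gamma'|\leq L/r$ on $q$, then $D(\Gamma,q,S)\leq e^{4\pi dL}D(\Gamma',q,S)$.
\end{lemma}

\begin{proof}
Put $a_\alpha(x)=(x/r)^\alpha a(x)$, so that $\|a_\alpha\|_2\leq\|a\|_2$. The exponential series gives
\[
\widehat a(\Gamma(u))=\sum_\alpha\frac{(-2\pi i)^{|\alpha|}}{\alpha!}\big(r\Gamma(u)-r\Gamma'(u)\big)^\alpha\,\widehat{a_\alpha}(\Gamma'(u)).
\]
Now use the triangle inequality in $L^2(q)$ and $\sum_\alpha(2\pi L)^{|\alpha|}/\alpha!=e^{2\pi dL}$.
\end{proof}

\end{document}
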